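# A Short Proof of the Compilation Results Behind the Complexity Map of Probabilistic Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic neurosymbolic techniques usually handle prior knowledge by compiling it into a decomposable circuit. Ledaguenel, Hudelot and Khouadjia showed that this is possible for cardinal constraints and for paths in acyclic graphs. They also showed that it is impossible for matching constraints, although a most probable matching is easy to find. Their impossibility proof relies on a general treewidth lower bound. We give a self-contained proof that walks once down the circuit and then counts permutations. It shows that the matchings of $K_{n,n}$, for even $n$, require $\binom{n}{n/2}$ wires, which is optimal up to a polynomial factor. We also derive the positive results from a single recurrence and recover the complexity map.

**Keywords:** Probabilistic reasoning, Knowledge compilation, Circuit lower bounds

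## 1 Introduction

A neurosymbolic classifier combines the label probabilities produced by a neural network with **prior knowledge** about which sets of labels are valid. To do so, it must sum, maximize or enumerate over the valid sets. The usual method is **knowledge compilation**: the knowledge is translated once into a circuit on which these operations are easy.

Ledaguenel, Hudelot and Khouadjia [1] drew a **complexity map** of these operations for several kinds of knowledge. The map combines classical complexity results with three new compilation results. We gather these three in one theorem, together with an explicit bound.

**Theorem 1.**

1. *`Card` and `ASPath` can be efficiently compiled to `d-DNNF`, and even to `OBDD`.*
2. *`Match` is `MPE` and `ThreshEnum`-tractable, but cannot be compiled to `DNNF`. For even $n\ge2$, every `DNNF` for the matchings of $K_{n,n}$ has at least $\binom{n}{n/2}$ wires.*

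The difficult part is the lower bound. In [1] it is deduced from a theorem of Amarilli, Capelli, Monet and Senellart [2], whose proof uses rectangle covers and a variant of treewidth. The shortest alternative we know of passes through three published results: an optimization procedure for circuits, the balanced rectangle cover theorem, and a lower bound for permutations (see Section 6).

Section 2 fixes the definitions and Section 3 gives a generic compiler. Section 4 goes through the languages of the map. The deferred proofs are in Section 5, where Section 5.1 contains the entire lower bound. Earlier work is discussed in Section 6, and Section 7 concludes.

Our main contribution is a proof of the lower bound that quotes no result and applies to the circuit as it is given. It needs no smoothing, fan-in reduction, proof trees, rectangle cover theorem or width parameter. The same lemma also handles the grids used in [1]. For the positive results, our circuits are essentially those of [1], and only their verification is shorter.

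## 2 Preliminaries

### 2.1 Graph theory

In a directed graph, a **source** has no incoming edge and a **sink** has no outgoing edge. A **total simple path** is a nonempty path from a source to a sink that repeats no vertex. A **closure** is a set of vertices that contains the parents of each of its elements. Trees are directed away from their root.

In an undirected graph, a **matching** is a set of pairwise disjoint edges. It is **perfect** if it covers every vertex. The complete bipartite graph $K_{n,n}$ has $n^2$ edges and $n!$ perfect matchings.

### 2.2 Knowledge representation

A **state** is a subset of the variables $\mathbf Y=\{Y_1,\dots,Y_N\}$, namely the set of those that are true. A **theory** specifies a set of states, called its **models**. We consider the following languages from [1].

| Language | Variables | Models |
|---|---|---|
| `H` | vertices of an acyclic digraph | closures |
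| `Hex` | the same, with a list of exclusive pairs | closures containing no exclusive pair |
| `T-H` | vertices of a tree | closures |
| `TE-H` | vertices of a tree | closures in which any two vertices have a common descendant (possibly one of the two) |
| `Card` | arbitrary | states $y$ with $\lvert y\rvert\diamond l$, for given $l$ and $\diamond\in\{\le,=,\ge\}$ |
| `SPath` | edges of a digraph | total simple paths |
| `ASPath` | edges of an acyclic digraph | total simple paths |
| `Match` | edges of an undirected graph | matchings |

**Boolean circuits.** A circuit is a rooted acyclic graph. Its leaves are literals or constants, and its other nodes are $\land$-nodes and $\lor$-nodes with any positive number of children. Its size $|C|$ is its number of edges, called **wires**. We write $var(g)$ for the set of variables occurring at or below a node $g$.

A circuit is a `DNNF` if the children of each $\land$-node have pairwise disjoint sets of variables. It is a `d-DNNF` if, in addition, no state satisfies two children of the same $\lor$-node. An `OBDD` is a `d-DNNF` built from tests $(\neg Y_i\land C_0)\lor(Y_i\land C_1)$ that follow a fixed order of the variables. In [1] each negation has its own wire. This can only increase sizes, and it adds at most $N$ wires to our constructions.

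A language can be **compiled** to a class of circuits if every theory has an equivalent circuit of polynomial size in that class. The compilation is **efficient** if the circuit can be found in polynomial time.

### 2.3 Probabilistic reasoning

Given rationals $p_i\in(0,1)$, put $\mathcal P(y)=\prod_{Y_i\in y}p_i\prod_{Y_i\notin y}(1-p_i)$. For a satisfiable theory, there are four problems:

- `PQE`: compute the total probability $Z$ of the models.
- `EQE`: compute the entropy of $\mathcal P/Z$ on the models, to a requested number of bits.
- `MPE`: find a most probable model.
- `ThreshEnum`: list the models $y$ with $\mathcal P(y)\ge t$, for a given $t$.

**Tractable** means solvable in polynomial time, where the output counts towards the size for `EQE` and `ThreshEnum`. **Intractable** means not tractable unless P = NP.

## 3 Knowledge compilation

A **scanner** consists of a finite set $Q$ of memory values, an initial value $q_0$, a set $F\subseteq Q$, and a partial map $\delta_i:Q\to Q$ for each variable $Y_i$. On a state $y$, it starts from $q_0$ and applies the maps of the variables in $y$, in increasing order of index. It **accepts** if every step is defined and the last value lies in $F$.

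**Proposition 2.** *A scanner can be turned in polynomial time into an equivalent `OBDD` of size $O(N|Q|)$.*

*Proof.* Let $C_{N+1,q}$ be $\top$ if $q\in F$ and $\bot$ otherwise. For $i\le N$, put
$$C_{i,q}=(\neg Y_i\land C_{i+1,q})\lor(Y_i\land C_{i+1,\delta_i(q)}),\tag{1}$$
where the last term is $\bot$ if $\delta_i(q)$ is undefined. By downward induction, $C_{i,q}$ uses only $Y_i,\dots,Y_N$, and it is true exactly when the scan of these variables from $q$ accepts. Take $C_{1,q_0}$ as the root. ∎

The following routine facts turn compilation results and classical hardness results into entries of the map.

**Proposition 3.**

1. *A language for which scanners can be built in polynomial time is tractable for all four problems.*
2. *An `MPE`-tractable language is `ThreshEnum`-tractable.*
3. *If counting models is #P-hard, then `PQE` and `EQE` are intractable. If deciding whether some model has at least $k$ elements is NP-hard, then `MPE` and `ThreshEnum` are intractable.*

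*Proof.* See Section 5.3. ∎

## 4 A complexity map

We establish the following table, where ✓ means tractable and ✗ means intractable.

| | `Hex` | `H` | `T-H` | `TE-H` | `Card` | `SPath` | `ASPath` | `Match` |
|---|---|---|---|---|---|---|---|---|
| `MPE`, `ThreshEnum` | ✗ | ✓ | ✓ | ✓ | ✓ | ✗ | ✓ | ✓ |
| `PQE`, `EQE` | ✗ | ✗ | ✓ | ✓ | ✓ | ✗ | ✓ | ✗ |

Like [1], we take some classical facts as known. None of them is used in the compilation results or in the circuit lower bounds.

- A matching of maximum weight [3] and a closure of maximum weight [4] can be found in polynomial time.
- The maximum independent set and directed Hamiltonian $s$–$t$ path problems are NP-hard [5].
- It is #P-hard to count matchings, simple $s$–$t$ paths in a digraph [6], and independent sets in a bipartite graph [7].

`MPE` is maximization for the weights $\log\frac{p_i}{1-p_i}$. These weights can be rounded to polynomially many bits. Indeed, if $D$ is the product of the denominators of the $p_i$, two distinct state probabilities differ by a factor of at least $1+1/D$.

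### 4.1 Hierarchical constraints

**Proposition 4.** *The columns `Hex`, `H`, `T-H` and `TE-H` of the table hold.*

*Proof.* We use Proposition 3 throughout.

Without hierarchical edges, the models of a `Hex` theory are the independent sets of an arbitrary graph. This gives both hardness results for `Hex`.

For `H`, `MPE` is the maximum closure problem. If a bipartite graph is oriented from one side $U$ to the other side $W$, then $y\mapsto(U\setminus y)\cup(W\cap y)$ is a bijection from closures to independent sets. Hence counting is #P-hard.

For a tree, number the vertices in preorder and give the root a dummy parent $*$. The scanner remembers the last selected vertex $q$, starts from $*$, and accepts every final value.

- For `TE-H`, the models are the empty set and the downward chains from the root. So the scanner allows $v$ exactly when $q$ is the parent of $v$.
- For `T-H`, it allows $v$ when the parent of $v$ is $q$ or an ancestor of $q$. By induction, an accepted state is a closure. Conversely, in a closure, $q$ lies between the parent of $v$ (included) and $v$ in preorder, hence in the subtree of that parent. ∎

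### 4.2 Cardinal constraints

**Proposition 5.** *`Card` can be efficiently compiled to `OBDD`, with size $O(N^2)$.*

*Proof.* Apply Proposition 2 with $Q=\{0,\dots,N\}$, $q_0=0$, $\delta_i(q)=q+1$ for $q<N$, and $F=\{q:q\diamond l\}$. ∎

### 4.3 Simple path constraints

**Proposition 6.** *`ASPath` can be efficiently compiled to `OBDD`, with size $O(|V||E|)$.*

*Proof.* Sort the edges by the position of their tails in a topological order of the vertices. Every path is simple and traverses its edges in this order.

Let $Q=V\cup\{*\}$ and $q_0=*$, and let $F$ be the set of sinks. The map of an edge $(u,v)$ sends $u$ to $v$. It also sends $*$ to $v$ if $u$ is a source, and it is undefined elsewhere. The scanner accepts exactly when the selected edges, read in order, form a path from a source to a sink. Apply Proposition 2. ∎

Propositions 5 and 6 prove part 1 of Theorem 1. By Proposition 3, they also give the columns `Card` and `ASPath`.

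**Proposition 7.** *`SPath` is intractable for all four problems.*

*Proof.* Take a digraph in which $t\ne s$ is reachable from $s$. Delete the edges entering $s$ or leaving $t$, then repeatedly delete any source or sink other than $s$ and $t$. The total simple paths of the result are the simple $s$–$t$ paths of the original graph. Apply part 3 of Proposition 3. ∎

### 4.4 Matching constraints

**Proposition 8.** *`Match` is `MPE` and `ThreshEnum`-tractable, and `PQE` and `EQE`-intractable.*

*Proof.* `MPE` is maximum weight matching, and counting matchings is #P-hard. Apply parts 2 and 3 of Proposition 3. ∎

**Proposition 9.** *Every `DNNF` for the matchings of $K_{2m,2m}$, $m\ge1$, has at least $\binom{2m}{m}$ wires.*

*Proof.* We assign each of the $(2m)!$ perfect matchings to a wire, so that no wire receives more than $(m!)^2$ of them. The complete proof is in Section 5.1. ∎

For $n=2m$, the graph has $n^2$ edges while $\binom{n}{n/2}\ge 2^n/(n+1)$. So `Match` cannot be compiled to `DNNF`. Together with Proposition 8, this proves part 2 of Theorem 1.

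*Remark.* The bound is optimal up to a polynomial factor. Sort the edges by left endpoint. A scanner need only remember the last left vertex used and the set of right vertices used, which gives an `OBDD` of size $O(n^32^n)$.

The proof in [1] shows that the obstruction already appears on planar graphs of degree four. We recover this too, although Theorem 1 does not need it.

**Proposition 10.** *Every `DNNF` for the matchings of the $k\times k$ grid has size $2^{\Omega(k)}$.*

*Proof.* See Section 5.2. ∎

## 5 Proofs

### 5.1 Matching constraints

Let $C$ be a `DNNF` in which every variable occurs, and let $w$ be a wire from a node $g$ to its child $h$. The **needed children** of $w$ are all the children of $g$ if $g$ is an $\land$-node, and $h$ alone if $g$ is an $\lor$-node. They have disjoint sets of variables, and $g$ is true whenever they all are. The following **blocks** of $w$ therefore partition $\mathbf Y$:

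- the set $var(c)$, for each needed child $c$;
- a singleton for each remaining variable of $var(g)$;
- the set $\mathbf Y\setminus var(g)$.

A state **reaches** $w$ if it satisfies every node on some path that starts at the root and ends with $w$. Such a state satisfies $C$ and all the needed children of $w$.

**Lemma 11.**

(a) *If $y$ and $z$ reach $w$ and $B$ is a block of $w$, then $(y\cap B)\cup(z\setminus B)$ is a model of $C$.*

(b) *Let $T\subseteq\mathbf Y$ with $|T|\ge2$. Every model reaches a wire whose blocks each contain at most half of $T$.*

*Proof.* (a) Let $x=(y\cap B)\cup(z\setminus B)$. On each block, $x$ agrees with $y$ or with $z$. So $x$ satisfies the needed children, and hence $g$.

Outside $var(g)$, $x$ agrees with one of the two states, which we call $u$. Climb from $g$ to the root along the path by which $u$ reaches $w$. At an $\lor$-node, truth under $x$ passes upwards. At an $\land$-node, the other children contain no variable of $var(g)$, so they are true under $x$ as they are under $u$. Hence $x$ satisfies the root.

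(b) Call a node **heavy** if its variables include more than half of $T$. The root is heavy and no leaf is. Given a model, start at the root and move to a true heavy child for as long as there is one. The walk stops at a true heavy node $g$. Let $w$ be a wire from $g$ to a true child.

The needed children of $w$ are true, so they are not heavy. A singleton contains at most $1\le|T|/2$ elements of $T$. Finally, $\mathbf Y\setminus var(g)$ contains less than half of $T$, because $g$ is heavy. ∎

*Proof of Proposition 9.* Let $C$ be a `DNNF` for the matchings of $K_{2m,2m}$. Every edge $e$ occurs in $C$: if $f$ is adjacent to $e$, then $\{f\}$ is a model and $\{e,f\}$ is not. Assign each perfect matching $M$ to a wire given by Lemma 11(b) with $T=M$.

Fix a wire $w$ and a matching $M$ assigned to it. For each block $B$ of $w$, let $V_B$ be the set of vertices covered by $M\cap B$. These sets partition the vertices, and $V_B$ has $k_B=|M\cap B|\le m$ vertices on each side.

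Let $M'$ be any perfect matching assigned to $w$. By Lemma 11(a), $(M'\cap B)\cup(M\setminus B)$ is a matching. Since $M\setminus B$ covers every vertex outside $V_B$, the edges of $M'\cap B$ lie inside $V_B$. Thus $M'$ matches each $V_B$ within itself, and the number of possible $M'$ is at most
$$\prod_B k_B!\;\le\;\prod_B (m!)^{k_B/m}\;=\;(m!)^2 .$$
The inequality holds because, for $1\le k\le m$, the geometric mean of $1,\dots,k$ is at most that of $1,\dots,m$. The equality holds because $\sum_Bk_B=2m$.

All $(2m)!$ perfect matchings are assigned, so $|C|\ge(2m)!/(m!)^2$. ∎

### 5.2 Matching constraints on grids

*Proof of Proposition 10.* Let $k\ge2$ and let $C$ be a `DNNF` for the matchings of the grid, which has $N=2k(k-1)$ edges. As before, every edge occurs in $C$. By Lemma 11(b) with $T=\mathbf Y$, every matching reaches a wire whose blocks each have at most $N/2$ edges. Fix such a wire $w$, and call a vertex **mixed** if it touches two blocks.

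There are at least $k/2$ mixed vertices. Otherwise, more than $k/2$ rows and more than $k/2$ columns contain none. Their union is connected, so all its edges lie in one block, and there are more than $N/2$ of them.

At a mixed vertex, take edges $e$ and $f$ from different blocks. If some state reaching $w$ contained $e$ and some state reaching $w$ contained $f$, Lemma 11(a) would give a model containing both. So one of the two edges is in no state reaching $w$. An edge has two endpoints, so at least $k/4$ edges are forbidden in this way.

Draw a random matching by marking each edge independently with probability $1/2$, and keeping the marked edges that have no marked neighbour. The event that a given edge is kept has probability at least $2^{-7}$. It depends on at most $7$ marks, and each mark affects at most $7$ such events. We can therefore greedily choose at least $k/(4\cdot49)$ forbidden edges whose events depend on disjoint sets of marks.

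The random matching thus reaches $w$ with probability at most $(1-2^{-7})^{k/196}$. Since it always reaches some such wire, $|C|\ge(1-2^{-7})^{-k/196}$. ∎

### 5.3 Reasoning problems

*Proof of Proposition 3.* We prove part 2 first, since part 1 uses it.

**Part 2.** Let $K$ be an integer of polynomial length that exceeds the ratio of any two state probabilities. Given a partial assignment, multiply the odds $p_i/(1-p_i)$ by $K$ for the variables fixed to true, and divide them by $K$ for those fixed to false. Up to normalization, each violated value divides the probability of a state by $K$. So one `MPE` call finds the most probable model extending the assignment, or shows that there is none.

Now explore the assignments of $Y_1,Y_2,\dots$ depth first, abandoning a branch when it has no model of probability at least $t$. Every surviving branch leads to an output, so the delay between outputs is polynomial.

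**Part 1.** In (1), replace $Y_i$ by $p_i$, $\neg Y_i$ by $1-p_i$, $\top$ by $1$, $\bot$ by $0$, and $\land$ by multiplication. Replacing $\lor$ by addition computes $Z$. Replacing it by the maximum, and tracing back, solves `MPE`. Part 2 then gives `ThreshEnum`.

Repeating the sum with $\neg Y_i$ replaced by $0$ gives $Zr_i$, where $r_i$ is the conditional probability of $Y_i$. The entropy is
$$\log Z-\sum_i\big(r_i\log p_i+(1-r_i)\log(1-p_i)\big).$$

**Part 3.** With all $p_i=1/2$, the number of models is $2^NZ$. The entropy is the logarithm of this number, and $O(N)$ bits of it determine the number.

With all $p_i=2/3$, we have $\mathcal P(y)=2^{|y|}/3^N$, so `MPE` finds a largest model. For $t=2^k/3^N$, the output of `ThreshEnum` is empty exactly when no model has at least $k$ elements. This can be decided by running the enumeration for the polynomial time allowed to an empty output. ∎

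## 6 Related work

**Lower bounds for `DNNF`.** Exchanging parts of two models at a common node, and bounding the number of models through each node, are the method of Bova, Capelli, Mengel and Slivovsky [8, 9]. Lemma 11(a) is a version of their exchange argument, and Section 5.2 follows the plan of [8]. The treewidth theorem of [2], which [1] invokes, belongs to the same line of work.

The closest results are those of de Colnet [10] and Meng et al. [11]. De Colnet proves a $2^{\Omega(n)}$ bound for the perfect matchings of $K_{n,n}$. He applies the balanced rectangle cover theorem of [9], and then converts balance in the edges into balance in the vertices. Meng et al. transfer this bound to edge covers with Darwiche's minimization procedure [12]. The same transfer, with maximization, applies to matchings. Section 5.1 replaces this whole chain and gives the optimal base $2$.

**Counting permutations.** The count by products of factorials goes back to Jerrum and Snir's bound for the monotone permanent [13]. Short versions use the balanced decompositions of Hyafil [14] and Valiant [15], which cut a circuit of fan-in two into two parts of weight between one third and two thirds; see [16] for a recent example. The value $\binom{n}{n/2}$ is known for nondeterministic read-once branching programs for perfect matchings [17, Corollary 16.11].

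What we add is the choice of the cut. The walk in Lemma 11(b) is the familiar search for a centroid, with weight taken from the matching itself, and it leaves many blocks instead of two. Large fan-in and variables missing below an $\lor$-node then only create more blocks, so the circuit needs no preparation.

**Decision diagrams and enumeration.** Proposition 2 is the standard unrolling of an automaton into an `OBDD` (see [18]). Counting the selected variables and remembering the end of the path are the ideas already used in [1]. Enumeration by repeated optimization is due to Lawler [19].

## 7 Conclusion

The compilation results of [1] follow from two elementary arguments. A constraint that can be checked in one pass with few memory values has a small `OBDD`. In a `DNNF` for matchings, every perfect matching reaches a wire that confines it to parts of at most half the size, and few permutations respect such a partition. Lemma 11 holds for any `DNNF`, so it may also help to place other languages on the map.

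## References

[1] A. Ledaguenel, C. Hudelot, M. Khouadjia. A complexity map of probabilistic reasoning for neurosymbolic classification techniques. arXiv:2404.08404.

[2] A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64, 2020. arXiv:1811.02944.

[3] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.

[4] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* 22, 1976.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[6] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.

[7] J. S. Provan, M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.* 12, 1983.

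[8] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

[9] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[10] A. de Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. arXiv:2101.01953.

[11] Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang, O. Kuželka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796.

[12] A. Darwiche. Decomposable negation normal form. *J. ACM* 48, 2001.

[13] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[14] L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM J. Comput.* 8, 1979.

[15] L. G. Valiant. Negation can be exponentially powerful. *Theoret. Comput. Sci.* 12, 1980.

[16] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

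[17] S. Jukna. *Boolean Function Complexity: Advances and Frontiers.* Springer, 2012.

[18] I. Wegener. *Branching Programs and Binary Decision Diagrams.* SIAM, 2000.

[19] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.* 18, 1972.
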